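# Worst-Case Population Error of Gaussian Process Regression and Bayesian Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki (2012) proved that Bayesian Multiple Kernel Learning (MKL) attains optimal rates in the empirical norm on every design, and asked for a counterpart in the population norm. We show how far such an extension can go. We consider Gaussian noise, Matérn kernels of smoothness $\alpha>1$ on $[0,1]^d$, one active component of smoothness $\gamma\le\alpha+d/2$, and the worst input distribution at each sample size. The optimal squared error is $e_n/n$, where $e_n=n^{d/(2\gamma+d)}$.

With two kernels, the median population error of Bayesian-MKL is $\exp(\Theta(e_n))$, even when the truth is in the unit ball of the RKHS. When the number of kernels is a large multiple of $n$, the estimator can be exponentially wrong at 99% of new inputs while its empirical error is optimal. For a fixed number $M\ge2$ of kernels and any scale prior satisfying a moment condition and a prior mass condition, the error is $e_n/n$ times an upper $\exp(-\Theta(e_n))$-quantile of the prior variance. With one kernel and the original prior, the error tends to zero if $\alpha<2\gamma$ and diverges if $\alpha>2\gamma$. The upper bounds hold at the temperatures used by Suzuki and rest on a PAC-Bayesian bound for the population norm.

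**Keywords:** PAC-Bayes, Multiple Kernel Learning, Gaussian Process, Random Design, Lower Bound, Additive Model

## 1. Introduction

Bayesian-MKL (Suzuki, 2012) estimates a sparse additive model by a posterior mean. Its prior selects a few components and gives each of them a Gaussian process whose precision is exponentially distributed. Its convergence rate needs no condition on the design. The random scale also makes it adaptive, so an overly smooth kernel does not change the rate.

Both statements concern the error at the observed inputs. Suzuki (2012, Section 5) left the population norm as future work and expected that a smoothness condition on the prior would be needed.

The existing theory supports that expectation. For Matérn priors with a fixed scale, van der Vaart and van Zanten (2011) obtained population rates when the prior and the truth have smoothness above $d/2$. Rosa (2025) removed this restriction for input densities bounded away from zero and infinity. Pati et al. (2015) treated a rescaled process in the $L_1$ norm for such densities, and Yang and Dunson (2016) truncated the posterior draws. These results do not cover an untruncated scale mixture under an arbitrary input distribution.

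Several negative results are also known. Bayesian regression can fail when the noise model is wrong (Grünwald and van Ommen, 2017) or the test distribution changes (Izmailov et al., 2021). Rare inputs of high leverage defeat proper linear predictors (Shamir, 2015; Mourtada et al., 2021), and we use such inputs too. In our examples, however, the model is correct, there is no distribution shift, and the truth is bounded and smooth. In Theorem 4 the failure occurs at most inputs.

Our contributions, in the setting of the abstract, are as follows.

(i) We prove a PAC-Bayesian bound in the population norm with no condition on the design (Theorem 1). It contains one factor absent from the fixed design bound, an extreme quantile of the total prior variance.

(ii) We show that this factor is necessary once there are two kernels (Theorem 2). For the original prior it is exponentially large, however smooth the kernels are. With many kernels, the error is exponentially large at typical inputs, so truncating the estimator does not repair it (Theorem 4). These lower bounds also hold for the ordinary, untempered posterior.

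(iii) For one kernel, we show that $\alpha=2\gamma$ is the boundary of uniform consistency (Theorem 6). Thus oversmoothing is harmless in the empirical norm but not in the population norm.

The idea behind (ii) is simple. An inactive covariate can record the value of the true function in a tiny displacement $\pm\delta$. A very steep function of this covariate then fits the data. Under the original prior it costs only $O(\log(n/\delta))$ in log marginal likelihood, whereas learning the true component costs about $e_n$. The posterior therefore takes this shortcut even for $\delta=\exp(-ce_n)$, and extrapolates a slope of order $1/\delta$.

## 2. Preliminary

### 2.1. Problem Settings

We observe
$$y_i=f^{\rm o}(x_i)+\xi_i\qquad(i=1,\dots,n),$$
where the inputs $x_i=(x_i^{(1)},\dots,x_i^{(M)})$ are i.i.d. from a distribution $P$. We write $\|\cdot\|_P$ for the $L_2(P)$ norm. A function is identified with its vector of sample values when it appears in the Euclidean norm $|\cdot|_2$ or inner product, and $\|f\|_n^2=|f|_2^2/n$.

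Coordinate $m$ carries a bounded, tight, centered Gaussian process with kernel $k_m$ and reproducing kernel Hilbert space (RKHS) $\mathcal H_m$. We normalize $k_m(z,z)=1$. A tuple $h=(h_1,\dots,h_M)$ also denotes the function $\sum_mh_m(x^{(m)})$, and
$$\|h\|_1:=\sum_m\|h_m\|_{\mathcal H_m}\ge\|h\|_\infty .$$

### 2.2. Bayesian Multiple Kernel Learning

Fix $\zeta\in(0,1)$ and a distribution $G$ on $(0,\infty)$, neither depending on $n$. The prior $\Pi$ on $(v,f)$ is generated in three steps.

1. Draw $J\subset\{1,\dots,M\}$ with probability proportional to $\zeta^{|J|}\binom M{|J|}^{-1}$.
2. Draw $v_m\sim G$ independently for $m\in J$, and put $v_m=0$ otherwise.
3. Draw independent centered Gaussian processes $f_m$ with kernels $v_mk_m$.

The original prior takes $1/v_m$ standard exponential, which gives $G_{\exp}({\rm d}v)=v^{-2}e^{-1/v}{\rm d}v$.

For a temperature $\beta>0$, define
$$\ell(f)=\frac{|f-f^{\rm o}|_2^2-2\langle\xi,f-f^{\rm o}\rangle}{\beta},\qquad Z_v=\int e^{-\ell}\,\Pi({\rm d}f|v),\qquad Z=\int e^{-\ell}{\rm d}\Pi .$$
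The posterior is $\hat\Pi=e^{-\ell}\Pi/Z\propto\exp(-|y-f|_2^2/\beta)\Pi$. The Bayesian-MKL estimator $\hat f$ is its mean.

Given $v$, the posterior is Gaussian. Its mean $\hat f_v$ minimizes $\frac2\beta|y-h|_2^2+\|h\|_v^2$ over tuples supported on $J$, where $\|h\|_v^2=\sum_{m\in J}\|h_m\|_{\mathcal H_m}^2/v_m$. Hence $\hat f_{v,m}$ and $\hat f_m$ lie in the span of the functions $k_m(x_i^{(m)},\cdot)$, and
$$|\hat f_v|_2\le|y|_2,\qquad\|\hat f_v\|_v^2\le2|y|_2^2/\beta.\tag{1}$$
If $K_m$ is the Gram matrix of $k_m$ and $K_v=\sum_mv_mK_m$, Gaussian integration gives
$$\int e^{-t|f-f^{\rm o}|_2^2}\,\Pi({\rm d}f|v)\le\det(I+2tK_v)^{-1/2}\qquad(t>0).\tag{2}$$

### 2.3. Matérn Priors and Function Classes

Except in Theorem 1 and Lemma 9, every $k_m$ is the Matérn kernel $k(z,z')=\kappa(|z-z'|)$ on $[0,1]^d$. Its spectral density is proportional to $(1+|s|^2)^{-a}$, where $a=\alpha+d/2$, and its RKHS $\mathcal H$ is the Sobolev space of order $a$.

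For $0<\gamma<a$, let $\mathcal F_\gamma$ be the unit ball of the Hölder space $C^\gamma[0,1]^d$. Let $\mathcal F_a$ be the unit ball of $\mathcal H$, which is the correctly specified case. Put
$$N=n^{1/(2\gamma+d)},\qquad e_n=N^d,\qquad \bar v_n=N^{2(\alpha-\gamma)}.$$
We study the worst-case median error for one active component:
$$\mathcal R_n=\sup_P\ \sup_{f^{\rm o}(x)=f_1^*(x^{(1)}),\ f_1^*\in\mathcal F_\gamma}\operatorname{median}\big(\|\hat f-f^{\rm o}\|_P^2\big).$$
A lower bound on the median also bounds the expectation, up to a factor of two. Least squares over a uniform net attains $O((e_n+\log M)/n)$ for every $P$ without knowing the active coordinate (see Györfi et al., 2002). This is our benchmark.

Constants $c,C>0$ may change from line to line. They depend on the fixed parameters, but not on $n,P,f^{\rm o}$, nor on $M$ unless $M$ is declared fixed. We use the following standard facts (van der Vaart and van Zanten, 2011; Giné and Nickl, 2016, Chapters 2 and 4).

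**(F1)** The unit ball of $\mathcal H$ has uniform metric entropy $O(\epsilon^{-d/a})$. Let ${\rm GP}_v$ be the process with kernel $vk$. Then $-\log{\rm GP}_1(\|f\|_\infty\le\epsilon)\le C\epsilon^{-d/\alpha}$ for $\epsilon\le1$. For a symmetric set $A$ and $g\in\mathcal H$,
$${\rm GP}_v(g+A)\ge e^{-\|g\|_{\mathcal H}^2/(2v)}\,{\rm GP}_v(A).$$

**(F2)** For $\gamma<a$, each $f\in\mathcal F_\gamma$ has a wavelet expansion $\sum_{j\ge0}\sum_Ic_{jI}\psi_{jI}$ with $|c_{jI}|\le C2^{-j\gamma}$. Level $j$ has $O(2^{jd})$ uniformly bounded functions. They split into boundedly many families with disjoint supports, and
$$\Big\|\sum_Ib_I\psi_{jI}\Big\|_{\mathcal H}^2\le C2^{2j\alpha}\sum_Ib_I^2 .$$
Truncation gives $h\in\mathcal H$ with $\|f-h\|_\infty^2\le Ce_n/n$ and $\|h\|_{\mathcal H}^2\le C\bar v_ne_n$. For $\gamma=a$, these two bounds hold with $h=f$.

**(F3)** Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in the ball of radius $1/2$, with $\varphi(0)=1$. For $0<\varrho\le1$, we have $\|\varphi((\cdot-z)/\varrho)\|_{\mathcal H}\le C\varrho^{-\alpha}$. There is $c_0\in(0,1]$ such that $c_0\varrho^\gamma\sum_z\omega_z\varphi((\cdot-z)/\varrho)\in\mathcal F_\gamma$ for all $\varrho$-separated centers in the cube and all signs $\omega_z$.

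**(F4)** On $(0,\infty)$, $\kappa$ is smooth and positive, with $\kappa'<0$. If $\alpha>1$, then $1-\kappa(t)\asymp t^2$ as $t\to0$, and $\mathcal H$ embeds continuously in $C^{\alpha'}$ for some $\alpha'\in(1,2)$.

## 3. Noise Assumption and PAC-Bayesian Bound

The following assumptions are in force throughout.

**Assumption 1** *The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs, and $\beta\ge2\sigma^2$.*

**Assumption 2** *$\int v^pG({\rm d}v)<\infty$ for some $p\in(1/2,1]$.*

The ordinary posterior has $\beta=2\sigma^2$, and Suzuki (2012) takes $\beta\ge4\sigma^2$. The prior $G_{\exp}$ satisfies Assumption 2 with $p=3/4$. By Assumption 1,
$${\rm E}_\xi e^{-t\ell(f)}=\exp\Big\{-\frac t\beta\Big(1-\frac{2t\sigma^2}\beta\Big)|f-f^{\rm o}|_2^2\Big\},\qquad\text{so }{\rm E}_\xi e^{-\ell(f)}\le1.\tag{3}$$

Let $T=\sum_mv_m$ be the total prior variance, and define the upper quantiles
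$$V(u)=\inf\{t\ge1:G(v>t)\le e^{-u}\},\qquad Q(u)=\inf\{t\ge1:\Pi(T>t)\le e^{-u}\}.$$
The size $|J|$ has a geometric tail uniformly in $M$. Since $T^p\le\sum_mv_m^p$ and $T\le|J|\max_mv_m$, we obtain
$$\int T^p{\rm d}\Pi\le C,\qquad Q(u)\le C\min(M,u)\,V(Cu)\quad(u\ge1).\tag{4}$$

**Theorem 1 (PAC-Bayesian bound in the population norm)** *Let $\beta\ge4\sigma^2$ and $\tau\in(0,1)$. Take any kernels as in Section 2.1, any $P$ and $f^{\rm o}$, a non-random tuple $h$, and a non-random probability measure $\rho$. Suppose that*
$$\mathcal E\ge1+\frac n\beta\int\|f-f^{\rm o}\|_P^2\,{\rm d}\rho+\mathcal K(\rho,\Pi),$$
*where $\mathcal K$ is the KL-divergence. Then, with probability at least $1-\tau$,*
$$\|\hat f-f^{\rm o}\|_n^2\le C\mathcal E/n,\qquad\|\hat f\|_1^2\le C\mathcal E\,Q(C\mathcal E),$$
$$\|\hat f-f^{\rm o}\|_P^2\le C\|h-f^{\rm o}\|_P^2+\frac{C\Lambda}n\big\{\|h\|_1^2+\mathcal E\,Q(C\mathcal E)\big\}.$$
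*Here $\Lambda=\log^3(en)\log(eM)$, and $C$ depends only on $\tau,\beta,\zeta,G$. If the unit ball of every $\mathcal H_m$ has uniform metric entropy at most $C_0\epsilon^{-2s}$ with $s<1$, then $\Lambda$ can be replaced by a constant depending on $M,C_0,s$.*

The proof is in Appendix A.

## 4. Main Results

### 4.1. General Results

Call $G$ *$\gamma$-adapted* if $G([\bar v_n,2\bar v_n])\ge e^{-Ce_n}$ for some $C$ and all large $n$. This is the usual prior mass condition that yields the empirical rate $e_n/n$. The prior $G_{\exp}$ is $\gamma$-adapted for every $\gamma\le a$, because $G_{\exp}([v,2v])\ge e^{-1/v}/(2v)$ and $1/\bar v_n\le e_n$.

**Theorem 2 (Population error of Bayesian-MKL)** *Let $0<\gamma\le a$. The following hold for all large $n$.*

*(a) If $\alpha>1$, then for every integer $1\le q\le\min\{M-1,\,ce_n/\log(nM)\}$,*
$$\mathcal R_n\ge c\,q\,\frac{e_n}n\,V(ce_n/q).$$

*(b) If $\beta\ge4\sigma^2$, $G$ is $\gamma$-adapted and $\log M\le e_n$, then*
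$$\mathcal R_n\le C\Lambda\min(M,e_n)\,\frac{e_n}n\,V(Ce_n).$$

*In particular, under the conditions of both parts and for fixed $M\ge2$,*
$$c\,\frac{e_n}n\,V(ce_n)\le\mathcal R_n\le C\,\frac{e_n}n\,V(Ce_n).\tag{5}$$

The proof is in Appendix B. The empirical rate requires enough prior mass at the right scale. By (5), the population rate is governed by the largest scale that has comparable mass on the logarithmic scale.

### 4.2. Rates for Several Priors

#### 4.2.1. THE EXPONENTIAL PRIOR

Since $G_{\exp}(v>t)=1-e^{-1/t}$, we have $V(u)\asymp e^u$. Substituting this in (5) gives the following.

**Corollary 3** *Let $G=G_{\exp}$, $\alpha>1$, $0<\gamma\le a$ and $\beta\ge4\sigma^2$. For fixed $M\ge2$,*
$$\log\mathcal R_n\asymp n^{d/(2\gamma+d)}.$$

This includes the correctly specified case with arbitrarily large $\alpha$. So additional smoothness does not give a design-free population bound.

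In the proof of Theorem 2(a), the large errors occur on a set of probability $O(1/n)$. With more kernels they occur almost everywhere.

**Theorem 4 (Failure at most inputs)** *Let $G=G_{\exp}$, $\alpha>1$ and $0<\gamma\le a$. Fix $\tau\in(0,1/2)$ and $A>1$, and suppose $1+n/\tau\le M\le n^A$. For each large $n$ there are $P$ and $f_1^*\in\mathcal F_\gamma$, with $\|f_1^*\|_\infty^2\le Ce_n/n$, such that with probability tending to one*
$$P\big\{x:\hat f(x)-f^{\rm o}(x)\ge\exp(ce_n)\big\}\ge1-2\tau .$$
*If $\beta\ge4\sigma^2$, then for every $P$ and $f_1^*\in\mathcal F_\gamma$, with probability at least $1-\tau$,*
$$\|\hat f-f^{\rm o}\|_n^2\le Ce_n/n,\qquad\|\hat f\|_\infty\le\exp(Ce_n).$$

The proof is in Appendix C. The posterior spreads over many shortcuts, each of which fails on its own small set of inputs. The failures are so large that they survive averaging, and the mean fails on the union of these sets.

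Truncating $\hat f$ to $[-1,1]$ therefore leaves a squared error of at least $1-2\tau-o(1)$. Truncating each posterior draw before averaging is a different procedure, to which Theorem 4 does not apply.

#### 4.2.2. OTHER PRIORS ON THE SCALE

**Corollary 5** *Let $\alpha>1$, $0<\gamma\le a$ and $\beta\ge4\sigma^2$.*

*(a) For fixed $M\ge2$, a $\gamma$-adapted prior has $\mathcal R_n=O(e_n/n)$ if and only if its support is bounded.*

*(b) For fixed $M\ge2$ and $\gamma<\alpha$, every $\gamma$-adapted prior has $\mathcal R_n\ge cn^{(2\alpha-4\gamma)/(2\gamma+d)}$. Some $\gamma$-adapted prior attains this order.*

*(c) If $e_n\le M\le n^A$ for a fixed $A$, every $G$ satisfying Assumption 2 has*
$$\mathcal R_n\ge c\,n^{(d-2\gamma)/(2\gamma+d)}/\log n .$$
*Every $\gamma$-adapted prior with bounded support attains this order up to logarithmic factors.*

**Proof** Part (a) follows from (5), since $V$ is bounded exactly when the support is bounded.

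For (b), adaptedness gives $V(Ce_n)\ge\bar v_n$. Applying this at sample size $\lfloor c'n\rfloor$ with $c'$ small gives $V(ce_n)\ge c''\bar v_n$. Now use (5) and $\bar v_ne_n/n=N^{2\alpha-4\gamma}$. The prior with $G(v>t)=\exp(-t^{d/(2\alpha-2\gamma)})$ is $\gamma$-adapted and has $V(Ce_n)\asymp\bar v_n$.

For (c), apply Theorem 2(a) with $q\asymp e_n/\log n$ and $V\ge1$, and then Theorem 2(b). ∎

Adapted priors with bounded support exist exactly when $\gamma\ge\alpha$. One example takes $1/v-1/2$ to be standard exponential. With few kernels, this small change restores the optimal rate for $\alpha\le\gamma\le a$. With many kernels, part (c) shows that no fixed $G$ satisfying Assumption 2 does so.

#### 4.2.3. A SINGLE KERNEL

With one kernel there is no inactive covariate, but a rough truth can itself drive the scale upward.

**Theorem 6 (Gaussian process regression)** *Let $M=1$, $G=G_{\exp}$ and $\beta\ge4\sigma^2$. The following hold for all large $n$.*

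*(a) If $\alpha<\gamma\le a$, then $\mathcal R_n\le Ce_n/n$.*

*(b) If $\gamma<\alpha$, then $\mathcal R_n\le C\max\{n^{(2\alpha-4\gamma)/(2\gamma+d)},\ n^{\alpha/\gamma-2}\}$.*

*(c) If $\gamma<\alpha$ and $\alpha>1$, then $\mathcal R_n\ge c\,n^{\alpha/\gamma-2}(\log n)^{-3\alpha/\gamma}$.*

*Consequently, for $\gamma\le a$, $\mathcal R_n\to0$ if $\alpha<2\gamma$. If $\alpha>\max(2\gamma,1)$, then $\mathcal R_n$ diverges at the rate $n^{\alpha/\gamma-2}$, up to logarithmic factors.*

The proof is in Appendix D. Part (a) and Corollary 3 together show that, in the correctly specified case, adding one inactive covariate changes the error from optimal to exponentially large.

## 5. Conclusion and Discussion

The design-free guarantee of Bayesian-MKL does not extend to the population norm. What extends is a bound with an extra quantile of the prior variance, and this factor is necessary for $M\ge2$. The heavy tail that gives adaptivity at the observed inputs is also the cause of the failure at new inputs.

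Our lower bounds use finitely supported input distributions that depend on $n$. They rule out guarantees that are uniform over the design, but they do not assert failure for one fixed distribution with a regular density. We have not treated lower bounds for $\alpha\le1$. For one kernel, the exact rate in the range $\gamma\le\alpha\le2\gamma$ remains open.

## Appendix A. Proof of Theorem 1

We use five events, each with failure probability at most $\tau/5$.

**Step 1: empirical error and KL-divergence.** This is the change of measure argument for tempered posteriors (Zhang, 2006). Jensen's inequality gives $-\log Z\le\int\ell\,{\rm d}\rho+\mathcal K(\rho,\Pi)$, so ${\rm E}[-\log Z]\le\mathcal E-1$. By (3), ${\rm E}(\log Z)_+\le{\rm E}Z\le1$. Hence ${\rm E}(-\log Z)_+\le\mathcal E$, and Markov's inequality gives $Z\ge e^{-C\mathcal E}$.

By (3) with $t=3/2$, the variable
$$W=\int\exp\Big(-\frac32\ell+\frac3{8\beta}|f-f^{\rm o}|_2^2\Big){\rm d}\Pi$$
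has mean at most one, so we may assume $W\le5/\tau$. Put $\hat{\mathcal K}=\mathcal K(\hat\Pi,\Pi)=-\int\ell\,{\rm d}\hat\Pi-\log Z$. The Donsker–Varadhan inequality bounds the $\hat\Pi$-integral of the exponent in $W$ by $\hat{\mathcal K}+\log W$. Rearranging,
$$\frac12\hat{\mathcal K}+\frac3{8\beta}\int|f-f^{\rm o}|_2^2\,{\rm d}\hat\Pi\le\log W-\frac32\log Z\le C\mathcal E.\tag{6}$$
The first assertion follows by Jensen's inequality.

**Step 2: the mixed norm.** Given $v$, the KL-divergence of the Gaussian posterior from its prior is at least the contribution of the mean, $\|\hat f_v\|_v^2/2$. The chain rule gives
$$\int\|\hat f_v\|_v^2\,{\rm d}\hat\Pi\le2\hat{\mathcal K}\le C\mathcal E.\tag{7}$$
Since $\|\hat f_v\|_1\le\sqrt T\|\hat f_v\|_v$, the Cauchy–Schwarz inequality yields $\|\hat f\|_1^2\le C\mathcal E\int T\,{\rm d}\hat\Pi$.

We transfer the prior tail of $T$ to the posterior, as in Ghosal et al. (2000). By (2) and (3),
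$${\rm E}_\xi Z_v\le\det(I+K_v/\beta)^{-1/2}\le(1+nT/\beta)^{-1/2}.$$
Hölder's inequality and (4) then give
$${\rm E}\int_{T>Q(u)}Te^{-\ell}{\rm d}\Pi\le\sqrt\beta\int_{T>Q(u)}\sqrt T\,{\rm d}\Pi\le Ce^{-(1-1/(2p))u}.$$
Take $u=C'\mathcal E$ with $C'$ large. By Markov's inequality and $Z\ge e^{-C\mathcal E}$, we have $\int T\,{\rm d}\hat\Pi\le Q(u)+1\le2Q(u)$. This proves the second assertion.

**Step 3: the population norm.** Markov's inequality gives $\|h-f^{\rm o}\|_n^2\le C\|h-f^{\rm o}\|_P^2$. Applying Lemma 9 to $\hat f-h$, we get
$$\|\hat f-f^{\rm o}\|_P^2\le C\Big\{\frac{\mathcal E}n+\|h-f^{\rm o}\|_P^2+\frac\Lambda n\big(\|h\|_1^2+\|\hat f\|_1^2\big)\Big\}.\tag{8}$$
Step 2 completes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1. Upper Bound

Take $h$ from (F2). Let $\rho$ be $\Pi$ conditioned on
$$J=\{1\},\qquad v_1\in[\bar v_n,2\bar v_n],\qquad\|f_1-h\|_\infty\le N^{-\gamma}.$$
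We have $\|h\|_{\mathcal H}^2/\bar v_n\le Ce_n$ and $N^{-\gamma}/\sqrt{\bar v_n}=N^{-\alpha}$. By (F1) and adaptedness, the event has probability at least $e^{-Ce_n}/M$. So we may take $\mathcal E=Ce_n$. Adaptedness also gives $\bar v_n\le V(Ce_n)$. Theorem 1 and (4) now prove (b). For fixed $M$, the entropy bound in (F1) lets us take $\Lambda$ constant.

### B.2. Shortcut Designs

From now on, a number $t\in[-1/2,1/2]$ also denotes the point $(1/2+t,1/2,\dots,1/2)$ of the cube. For small $\delta>0$ put
$${\rm ev}(g)=\frac{g(\delta)+g(-\delta)}2,\qquad{\rm od}(g)=\frac{g(\delta)-g(-\delta)}2 .$$
Suppose $g$ is in the span of $k(0,\cdot)$ and $k(\pm\delta,\cdot)$. Its odd part along the axis is a multiple of $k(\delta,\cdot)-k(-\delta,\cdot)$. Thus, by (F4),
$$\frac{g(1/2)-g(-1/2)}2=\Gamma_\delta\,{\rm od}(g),\qquad\Gamma_\delta=\frac{\kappa(1/2-\delta)-\kappa(1/2+\delta)}{1-\kappa(2\delta)}\ge\frac c\delta.\tag{9}$$

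Fix $\tau\in(0,1/2]$ and define
$$N_1=\lfloor c_1N\rfloor,\qquad\mathcal Z=\{1/N_1,\dots,1\}^d,\qquad S=N_1^d,\qquad\epsilon=c_0N_1^{-\gamma}.$$
Choose the constant $c_1$ so small that
$$n\epsilon^2\ge640\beta S/\tau.\tag{10}$$
Then $S\asymp n\epsilon^2\asymp e_n$. For $\omega\in\{\pm1\}^{\mathcal Z}$, (F3) gives $f_1^*\in\mathcal F_\gamma$ with $f_1^*(z)=\epsilon\omega_z$ on $\mathcal Z$ and $\|f_1^*\|_\infty\le\epsilon$.

Let $D_1,\dots,D_q$ be disjoint subsets of $\{2,\dots,M\}$, where $q\le S$. For $z\in\mathcal Z$ and $j\le q$, the *regular input* $x(z,j)$ has
$$x^{(1)}=z,\qquad x^{(m)}=\delta\omega_z\ \ (m\in D_j),\qquad x^{(m)}=0\ \ \text{otherwise}.$$
Let $P_{\rm reg}$ be its law for uniform $(z,j)$. A *shortcut design* is any mixture $P=p_0P_{\rm reg}+(1-p_0)P'$ with $p_0\ge\tau$. Observations drawn from the first part are called regular. Define
$$b_j(f)=\sum_{m\in D_j}{\rm od}(f_m),\qquad\bar b(f)=\frac1q\sum_jb_j(f).$$

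**Lemma 7** *There is a choice of $\omega$ such that, uniformly over shortcut designs,*
$$\Pr\big(Z\ge e^{-S/16}\ \text{ and }\ \bar b(\hat f)<\epsilon/2\big)\to0 .$$

**Proof** *Choice of signs.* Let $\mathsf P_{f_1}$ be the orthogonal projection of $\mathbb R^{\mathcal Z}$ onto the span of $1$ and $f_1|_{\mathcal Z}$. Put $\mathcal A_\omega=\{f:|\mathsf P_{f_1}\omega|_2^2>S/2\}$. For uniform signs $\omega$, a standard Gaussian vector $g$, and a projection $\mathsf P$ of rank at most two,
$${\rm E}\,e^{|\mathsf P\omega|_2^2/4}={\rm E}\,e^{\langle\mathsf Pg,\omega\rangle/\sqrt2}\le{\rm E}\,e^{|\mathsf Pg|_2^2/4}\le2 .$$
So each $f$ belongs to $\mathcal A_\omega$ with probability at most $2e^{-S/8}$. By Fubini's theorem and (4), we can fix $\omega$ with
$$\int_{\mathcal A_\omega}(1+\sqrt T)\,{\rm d}\Pi\le Ce^{-S/8}.\tag{11}$$
For large $n$, some $f$ lies outside $\mathcal A_\omega$. Hence the mean of $\omega$ is at most $1/\sqrt2$ in absolute value, and each sign has frequency at least $1/7$.

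*A good event.* On regular inputs, $u=f-f^{\rm o}$ has the form
$$u(z,j)=f_1(z)+a_j+(b_j(f)-\epsilon)\omega_z$$
for some numbers $a_j$. It lies in the space $\mathcal U$ of all functions $g(z)+a_j+b_j\omega_z$, which has dimension at most $3S$.

In $L_2(P_{\rm reg})$, this space is the orthogonal sum of the functions of $z$ and the tensor product of the mean-zero functions of $j$ with ${\rm span}(1,\omega)$. The squares of an orthonormal basis therefore sum to at most $S+7q\le8S$ at every point.

The matrix Chernoff bound (Tropp, 2012) says that a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $L$ and with total mean $\mu I$, dominates $\mu I/2$ except with probability $re^{-\mu/(8L)}$. Here $\mu\ge n\tau$ and $L=8S$, and $n/S$ grows as a power of $n$. So, with probability tending to one,
$$\sum_{i\ {\rm regular}}u(x_i)^2\ge\frac{n\tau}2\|u\|_{P_{\rm reg}}^2\qquad(u\in\mathcal U).\tag{12}$$
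Let $\xi_{\mathcal U}$ be the projection of the noise at the regular observations onto the sample values of $\mathcal U$. Then $|\xi_{\mathcal U}|_2^2\le4\sigma^2S$ with probability tending to one. Let $\Omega$ be the intersection of these two events.

*The posterior slope.* Suppose $f\notin\mathcal A_\omega$ and $|\bar b(f)-\epsilon|>\epsilon/4$. Projecting away $1$ and $f_1$ for each $j$ gives
$$\|u\|_{P_{\rm reg}}^2\ge\frac1{2q}\sum_j(b_j(f)-\epsilon)^2\ge\frac{\epsilon^2}{32}.$$
Let $\ell_{\rm reg}$ be the part of $\ell$ that comes from regular observations. On $\Omega$, (10) and (12) give
$$\ell_{\rm reg}(f)\ge\frac1\beta\Big(\frac12\sum_{i\ {\rm regular}}u(x_i)^2-2|\xi_{\mathcal U}|_2^2\Big)\ge5S-4S=S.$$
Define
$$I=\int_{|\bar b-\epsilon|>\epsilon/4}|\bar b-\epsilon|\,e^{-\ell}{\rm d}\Pi .$$
Under the prior, given $(v,f_1)$, the variable $\bar b$ is centered Gaussian with variance at most $T$. Apply (3) to $\ell$ on $\mathcal A_\omega$, and to $\ell-\ell_{\rm reg}$ on its complement. With (11), this gives
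$${\rm E}[I1_\Omega]\le\int_{\mathcal A_\omega}(1+\sqrt T)\,{\rm d}\Pi+e^{-S}\int(1+\sqrt T)\,{\rm d}\Pi\le Ce^{-S/8}.$$
Thus $I\le\epsilon e^{-S/16}/4$ with probability tending to one. The lemma follows from $|\bar b(\hat f)-\epsilon|\le\epsilon/4+I/Z$. ∎

### B.3. Lower Bound

Take $\tau=1/2$ and $D_j=\{j+1\}$. Let $c_2$ be a small constant, assume $q\log(nM)\le c_2e_n$, and put $u=c_2e_n/q\ge1$. With $v_{\rm med}$ a median of $G$, set
$$t=\min(1,v_{\rm med})V(u),\qquad\delta=\epsilon/\sqrt{ut}.$$
Then $\delta\to0$. Moreover $G(v\ge t)\ge e^{-u}$. This follows from the definition of $V$ if $V(u)>1$, and from that of the median otherwise. By Assumption 2 and Markov's inequality, $G([t,Ce^{2u}])\ge e^{-u}/2$.

Let $x_\pm$ be two inputs with $x^{(m)}=\pm1/2$ for $2\le m\le q+1$, which agree in all other coordinates. Give each of them mass $1/(20n)$, and give the rest to $P_{\rm reg}$. With probability at least $0.9-o(1)$, all observations are regular and $|\xi|_2^2\le2\sigma^2n$. We work on this event.

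The linear function $g(z)=\epsilon(z_1-1/2)/\delta$ has $\|g\|_{\mathcal H}^2\le Cut$. Consider the prior event that $J=\{2,\dots,q+1\}$ and that, for each $m\in J$,
$$v_m\in[t,Ce^{2u}],\qquad|f_m-g|\le n^{-2}\ \text{ at the points }0,\pm\delta .$$
A centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities (Šidák, 1967). By this and (F1), the event has prior probability at least
$$(1-\zeta)(\zeta/M)^q\Big\{\tfrac12e^{-u}\,e^{-Cu}\,(cn^{-2}e^{-u})^3\Big\}^q\ge e^{-Cq(u+\log(nM))}.$$
On this event, $|f-f^{\rm o}|\le1/n$ at every regular input, so $\ell\le C$. Hence $Z\ge e^{-Cc_2e_n}\ge e^{-S/16}$ if $c_2$ is small enough.

By Lemma 7 and (9), with probability at least $0.9-o(1)$,
$$\hat f(x_+)-\hat f(x_-)=2q\,\Gamma_\delta\,\bar b(\hat f)\ge cq\sqrt{ut}.$$
Since $f^{\rm o}(x_+)=f^{\rm o}(x_-)$, we conclude that
$$\|\hat f-f^{\rm o}\|_P^2\ge\frac{cq^2ut}n\ge c\,q\,\frac{e_n}n\,V(c_2e_n/q).\qquad∎$$

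## Appendix C. Proof of Theorem 4

The last assertion follows from Theorem 1 with $\mathcal E=Ce_n$ as in Appendix B.1, together with (4) and $V(u)\asymp e^u$. We prove the lower bound.

**The design.** Use the construction of Appendix B.2 with
$$q=1,\qquad D_1=\{2,\dots,M\},\qquad\delta=e^{-S/100}.$$
To draw from $P$, first draw a regular input. With probability $\tau$, keep it. Otherwise choose $m\in D_1$ uniformly and replace $x^{(m)}$ by the axis point $1/2$.

Let $\mathcal C\subset D_1$ be the set of coordinates never replaced in the sample. Then $|\mathcal C|\ge M-1-n\ge(1-\tau)(M-1)$. With probability tending to one, the regular observations include both signs of $\omega_z$, and include two grid points at distance at least $1/4$. We restrict attention to such samples and to the event $\Omega'=\{|\xi|_2^2\le2\sigma^2n\}$.

**Step 1: the marginal likelihood.** Fix $m\in\mathcal C$. The prior probability that $J=\{m\}$ and $v_m\in[\delta^{-2},2\delta^{-2}]$ is at least $c\delta^2/M$. Given such a $v_m$, the variables ${\rm ev}(f_m)$ and ${\rm od}(f_m)$ are independent centered Gaussians. By (F4), their variances are of order $\delta^{-2}$ and $1$. Thus
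$$|{\rm ev}(f_m)|\le1/n,\qquad|{\rm od}(f_m)-\epsilon|\le1/n$$
hold with probability at least $c\delta/n^2$. They imply $\ell\le C$. Therefore
$$Z\ge n^{-C}\delta^3\ge e^{-S/16},\tag{13}$$
and Lemma 7 gives $\sum_{m\ge2}{\rm od}(\hat f_m)\ge\epsilon/2$ with probability tending to one.

**Step 2: the components outside $\mathcal C$.** Let $m\notin\mathcal C$, where $m=1$ is allowed. Two sample values of coordinate $m$ are at distance at least $1/4$. By interlacing, $K_m$ has two eigenvalues of size at least $1-\kappa(1/4)$.

Write $u=f-f^{\rm o}$. On $\Omega'$ and for large $n$,
$$e^{-\ell}\le e^{-|u|_2^2/n^2}\big(e^{1-\ell}+1\big).$$
This is immediate when $|u|_2\le n$. Otherwise it follows from $\ell\ge|u|_2^2/(2\beta)\ge|u|_2^2/n^2$. By (2) and (3),
$${\rm E}_\xi[1_{\Omega'}Z_v]\le4\det(I+2v_mK_m/n^2)^{-1/2}\le Cn^2/v_m .$$
With $t=\delta^{-3/2}$, it follows that
$${\rm E}_\xi\Big[1_{\Omega'}\sum_{m\notin\mathcal C}\int_{v_m>t}\sqrt{v_m}\,Z_v\,\Pi({\rm d}v)\Big]\le CMn^2\int_t^\infty v^{-5/2}{\rm d}v\le n^C\delta^{9/4}.$$
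By (1), $\|\hat f_{v,m}\|_{\mathcal H}\le C\sqrt{nv_m}$. Split the posterior integral at $v_m=t$, and use Markov's inequality and (13). With probability tending to one,
$$|y|_2+\sum_{m\notin\mathcal C}\|\hat f_m\|_{\mathcal H}\le R:=n^C\delta^{-3/4}.\tag{14}$$

**Step 3: the components in $\mathcal C$.** These coordinates have identical sample values and the prior is exchangeable. So all $\hat f_m$ with $m\in\mathcal C$ equal one function $g$ in the span of $k(\pm\delta,\cdot)$.

By (F4) and the reproducing property, $|{\rm od}(h)|\le C\delta\|h\|_{\mathcal H}$ for $h\in\mathcal H$. Since $\delta R=o(\epsilon)$, Steps 1 and 2 give ${\rm od}(g)\ge\epsilon/(4M)$.

By (1), $|\hat f(x_i)|\le|y|_2$. Using regular observations of both signs and (14), we get $|\mathcal C|\,|g(\pm\delta)|\le R$. Hence, by (9),
$$g(1/2)=\Gamma_\delta\,{\rm od}(g)+\frac{\kappa(1/2-\delta)+\kappa(1/2+\delta)}{1+\kappa(2\delta)}\,{\rm ev}(g)\ge\frac{c\epsilon}{M\delta}-2R.$$

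**Step 4: a new input.** With $P$-probability at least $(1-\tau)^2\ge1-2\tau$, a new input $x$ has a replaced coordinate that lies in $\mathcal C$. This coordinate contributes $g(1/2)$ to $\hat f(x)$. All the others together contribute at most $2R$ in absolute value. For large $n$,
$$\hat f(x)-f^{\rm o}(x)\ge\frac{c\epsilon}{M\delta}-4R-1\ge\delta^{-1/2}=e^{S/200}.\qquad∎$$

## Appendix D. Proof of Theorem 6

Condition on the inputs and put $\eta=2/\beta$. Let $\mu_1\ge\dots\ge\mu_n\ge0$ be the eigenvalues of $\eta K_1$. In an eigenbasis, write the coordinates of $\sqrt\eta\,y$ as $Y_i=\theta_i+\nu_i$, where $\theta$ is the signal. The $\nu_i$ are i.i.d. centered Gaussians with variance $\eta\sigma^2\le1/2$. Define
$$w_i(v)=\frac{v\mu_i}{1+v\mu_i},\qquad\mathcal D(v)=\sum_iw_i(v),$$
$$B(v)=\sum_i(1-w_i(v))\theta_i^2=\min_{g\in\mathcal H}\Big\{\eta|f^{\rm o}-g|_2^2+\frac{\|g\|_{\mathcal H}^2}v\Big\}.$$
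Gaussian conjugacy gives
$$2\log Z_v={\rm const}-\sum_i\big\{(1-w_i)Y_i^2+\log(1+v\mu_i)\big\},\qquad\|\hat f_v\|_{\mathcal H}^2=v\sum_iw_i(1-w_i)Y_i^2.\tag{15}$$
The functions $\mathcal D(v)$ and $\|\hat f_v\|_{\mathcal H}$ increase with $v$, while $B(v)$ and $\mathcal D(v)/v$ decrease. Since $\sum_i\mu_i=\eta n$, we have $\mathcal D(1)\ge c$.

### D.1. Upper Bounds

The first step bounds the bias by the effective dimension of the actual design.

**Lemma 8** *On every design, $B(1)\le C\mathcal D(1)$ if $\alpha<\gamma\le a$. If $\gamma<\alpha$, then for all $v>0$ and $0<\varrho\le1$,*
$$B(v)\le C\big\{n\varrho^{2\gamma}+\varrho^{2\gamma-2\alpha}\mathcal D(v)/v\big\}.$$

**Proof** For $\gamma=a$ we have $B(1)\le1$. Otherwise, fix a family $(\psi_I)$ of level-$j$ wavelets with disjoint supports. For $r\in\mathbb R^n$, the reproducing property and (F2) give
$$\Big\langle r,\sum_Ib_I\psi_I\Big\rangle^2\le C2^{2j\alpha}(r^\top K_1r)\sum_Ib_I^2 .$$
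Maximizing over $b$ shows that $K_1\succeq c2^{-2j\alpha}\sum_I\psi_I\psi_I^\top$. The sample vectors $\psi_I$ are orthogonal, so
$$\mathcal D(v)\ge c\sum_I\min\{1,\ v2^{-2j\alpha}|\psi_I|_2^2\}.$$
Approximate $\sum_Ic_{jI}\psi_I$ by keeping the terms with $v2^{-2j\alpha}|\psi_I|_2^2\ge1$. The value of $B(v)$ for this function is then at most
$$C2^{-2j\gamma}\sum_I\min\{|\psi_I|_2^2,\ 2^{2j\alpha}/v\}\le C2^{2j(\alpha-\gamma)}\mathcal D(v)/v.$$
Now $\sqrt{B(v)}$ is a seminorm in the true function. If $\gamma>\alpha$, sum over all families and levels. If $\gamma<\alpha$, sum over the levels with $2^j\le1/\varrho$, and bound the remainder by its uniform norm $C\varrho^\gamma$. ∎

**A reference scale.** If $\gamma>\alpha$, put $v_0=1$. If $\gamma<\alpha$, choose $\varrho\in(0,1]$ by continuity so that $n\varrho^{2\gamma}=\mathcal D(v_0)$, where $v_0=\varrho^{2\gamma-2\alpha}\ge1$. In both cases, Lemma 8 and monotonicity give
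$$B(v)\le C\mathcal D(v)\qquad(v\ge v_0).\tag{16}$$

**Larger scales.** We compare marginal likelihoods, in the spirit of Szabó et al. (2013), and control the noise through the ordering of the weights, as for ordered smoothers (Kneip, 1994). Let
$$U=\max_{0\le j\le n}\sum_{i\le j}(\nu_i^2-0.6).$$
This is the maximum of a random walk with negative drift, so it is bounded in probability uniformly in $n$ and the design. Summation by parts gives $\sum_iw_i(v)\nu_i^2\le0.6\,\mathcal D(v)+U$ for all $v$.

Since $Y_i^2\le7\theta_i^2+\frac76\nu_i^2$, it follows from (16) that, for $v\ge v'\ge v_0$,
$$\sum_i(w_i(v)-w_i(v'))Y_i^2\le C\mathcal D(v')+0.7\,\mathcal D(v)+2U,\qquad\|\hat f_v\|_{\mathcal H}^2\le Cv(\mathcal D(v)+U).\tag{17}$$
On the other hand,
$$\sum_i\log\frac{1+v\mu_i}{1+v'\mu_i}\ge\max\Big\{\Big(1-\frac{v'}v\Big)\mathcal D(v),\ \ \mathcal D(v')\log\frac v{v'}\Big\}.$$
The first bound uses $\log x\ge1-1/x$. The second holds because the sum equals $\int_{v'}^v\mathcal D(t)\,{\rm d}t/t$.

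Combine these two bounds with weights $0.9$ and $0.1$. By (15) and (17), there is a constant $L$ such that
$$Z_v\le e^{U-\mathcal D(v)/20}Z_{v'}\qquad(v\ge Lv_0,\ \ v_0\le v'\le2v_0).$$
The interval $[v_0,2v_0]$ has prior mass at least $c/v_0$. So $Z_v/Z\le Cv_0e^{U-\mathcal D(v)/20}$ for $v\ge Lv_0$, and (17) gives
$$\int_{v>Lv_0}\|\hat f_v\|_{\mathcal H}\,{\rm d}\hat\Pi\le Cv_0e^{2U}\int_{Lv_0}^\infty v^{-3/2}{\rm d}v\le Ce^{2U}\sqrt{v_0}.\tag{18}$$

We now work on an event of probability at least $0.9$ on which $U\le C$ and (7) and (8) hold. Here $\mathcal E=Ce_n$, $\Lambda$ is constant, and $h$ is taken from (F2).

**Part (a).** For $v\le L$ we have $\|\hat f_v\|_{\mathcal H}\le\sqrt L\|\hat f_v\|_v$. By (7) and (18), $\|\hat f\|_{\mathcal H}^2\le Ce_n$. Also $\|h\|_{\mathcal H}^2\le Ce_n$, because $\bar v_n\le1$. Then (8) proves (a).

**Part (b).** Monotonicity, (17) and (18) give
$$\|\hat f\|_{\mathcal H}^2\le Cv_0\mathcal D(v_0)=Cn^{\alpha/\gamma-1}\mathcal D(v_0)^{2-\alpha/\gamma}.$$
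We claim that $c\le\mathcal D(v_0)\le Ce_n$. Restricting a Gaussian integral to $\|f\|_\infty\le N^{-\gamma}$ and using (F1),
$$\mathcal D(\bar v_n)\le\log\det(I+\eta\bar v_nK_1)=-2\log\int e^{-\eta|f|_2^2/2}\,{\rm dGP}_{\bar v_n}\le Ce_n .$$
This proves the claim if $v_0\le\bar v_n$. Otherwise $\varrho<1/N$, and $\mathcal D(v_0)=n\varrho^{2\gamma}\le e_n$.

Therefore $\|\hat f\|_{\mathcal H}^2\le C\max\{n^{\alpha/\gamma-1},\bar v_ne_n\}$, and (8) proves (b). For $\gamma=\alpha$, the coefficient bound in (F2) also holds with a slightly smaller exponent, so the same argument gives $\mathcal R_n\to0$.

### D.2. Lower Bound

**The design.** Fix an integer $l>\alpha$ and put
$$E=\log^3n,\qquad\varrho=(E/n)^{1/(2\gamma)},\qquad\delta=\varrho^\alpha,\qquad v_*=\varrho^{2\gamma-2\alpha}.$$
Let $\mathcal Z$ now consist of the $r=l+3$ axis points $\pm\delta$ and $1/4+j\varrho$ $(0\le j\le l)$. Let $f^{\rm o}$ be the single bump of (F3) of width $\varrho$ centered at the axis point $1/4$.

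Every function on $\mathcal Z$ bounded by one has an interpolant of $\mathcal H$-norm at most $C\varrho^{-\alpha}$. To see this, use bumps at the points $1/4+j\varrho$, and an affine function times a fixed cutoff at $\pm\delta$.

For $z\in\mathcal Z$, let $L_z$ be the minimum norm interpolant of the indicator of $z$. The function $g=\delta L_\delta$ has $\|g\|_{\mathcal H}\le C$ and $g(\delta)-g(-\delta)=\delta$. Its derivative along the axis thus equals $1/2$ somewhere in $[-\delta,\delta]$. By (F4), the derivative is at least $1/4$ on $[\delta,z_*]$ for a constant $z_*\in(0,1/8)$. Hence
$$L_*:=\Big(\sum_zL_z(z_*)^2\Big)^{1/2}\ge c\varrho^{-\alpha}.\tag{19}$$

Let $P$ put mass $1/(10n)$ at $z_*$ and spread the rest uniformly on $\mathcal Z$. With probability at least $0.9-o(1)$, the sample misses $z_*$ and contains each point of $\mathcal Z$ at least $cn$ times. Condition on such a sample.

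**The posterior scale is large.** The matrix $K_1$ has rank $r$. The interpolation bound shows that the Gram matrix on $\mathcal Z$ has smallest eigenvalue at least $c\varrho^{2\alpha}$. Thus
$$\mu_r\ge cn\varrho^{2\alpha}=cE/v_*.\tag{20}$$
Let $\Delta$ be the $l$-th finite difference on the points $1/4+j\varrho$. Its squared norm as a functional on $\mathcal H$ is
$$C\int|e^{{\rm i}\varrho s_1}-1|^{2l}(1+|s|^2)^{-a}{\rm d}s\le C\varrho^{2\alpha}.$$
For any $g\in\mathcal H$, therefore,
$$c_0\varrho^\gamma=|\Delta f^{\rm o}|\le C\varrho^\alpha\|g\|_{\mathcal H}+C|f^{\rm o}-g|_2/\sqrt n .$$
This implies $B(v)\ge c\min\{E,v_*/v\}$, including at $v=0$.

With probability tending to one, $\sum_{i\le r}\nu_i^2\le\log n$, and then $\sum_{i\le r}Y_i^2\le CE$. Only the terms $i\le r$ in (15) depend on $v$. We compare two ranges of $v$.

- For $v\in[v_*,2v_*]$, their sum is at most $C\log n$ by (20). This interval has prior mass at least $n^{-C}$.
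- For $0\le v<v_*/(L\log n)$, their sum is at least $B(v)/2-\log n\ge(cL-1)\log n$.

For a large constant $L$, the second range thus has posterior mass at most $1/n$.

**The noise is extrapolated.** Let $\bar y_z$ be the mean response at $z$, and let $\bar y$ be the corresponding sample vector. Then $|\hat f_v-\bar y|_2\le C\sqrt E/(1+v\mu_r)$. Averaging over the posterior and using (20),
$$|\hat f-\bar y|_2\le C\sqrt E\Big(\frac{\log n}E+\frac1n\Big)\to0 .$$
So $\hat f(z)=\bar y_z+o(n^{-1/2})$ on $\mathcal Z$. Since $\hat f$ lies in the span of the functions $k(z,\cdot)$, $z\in\mathcal Z$,
$$\hat f(z_*)=\sum_zL_z(z_*)\bar y_z+o(L_*/\sqrt n).$$
The sum is Gaussian with standard deviation at least $\sigma L_*/\sqrt n$. With probability at least $0.9$, it differs from $f^{\rm o}(z_*)$ by at least $0.1\,\sigma L_*/\sqrt n$. By (19), with overall probability at least $0.8-o(1)$,
$$\|\hat f-f^{\rm o}\|_P^2\ge\frac{cL_*^2}{n^2}\ge c\,n^{\alpha/\gamma-2}(\log n)^{-3\alpha/\gamma}.\qquad∎$$

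## Appendix E. Auxiliary Lemma

**Lemma 9** *Let $\Lambda$ be as in either case of Theorem 1. For every $P$, with probability at least $1-\tau$, all tuples $g$ satisfy*
$$\|g\|_P^2\le C\|g\|_n^2+C\Lambda\|g\|_1^2/n,$$
*where $C$ depends only on $\tau$.*

**Proof** By homogeneity, it suffices to treat the class $\{\|g\|_1\le1\}$, whose members are bounded by one.

*General kernels.* Theorem 1 of Srebro et al. (2010), applied to the squared loss with response zero, gives uniformly over such a class
$$\|g\|_P^2\le2\|g\|_n^2+C\log^3(en)\,\mathfrak R_n^2+C\log(1/\tau)/n .$$
Here $\mathfrak R_n$ is the worst-case Rademacher complexity of the class, which equals
$$\sup_{x_1,\dots,x_n}\frac1n\,{\rm E}\max_m\Big\|\sum_i\varepsilon_ik_m(x_i^{(m)},\cdot)\Big\|_{\mathcal H_m}.$$
Each norm has mean at most $\sqrt n$, and changes by at most two when one sign is flipped. The bounded differences inequality gives $\mathfrak R_n^2\le C\log(eM)/n$.

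*Kernels with the entropy condition.* Cover each unit ball at radius $2^{-j-2}/M$. For every $j\ge1$, the class then has a uniform $2^{-j-2}$-net of size at most $\exp(C'4^{sj})$, where $C'$ depends on $M,C_0,s$. If $g'$ is a net point for $g$, the set $A=\{|g'|>\frac342^{-j}\}$ satisfies
$$\{|g|>2^{-j}\}\subset A\subset\{|g|>2^{-j-1}\}.$$
Let $P_n$ be the empirical distribution. By Chernoff's bound, $P(A)\le2P_n(A)+8x/n$ except with probability $e^{-x}$. A union bound shows that, with probability at least $1-\tau$, for all $g$ and $j$,
$$P(|g|>2^{-j})\le2P_n(|g|>2^{-j-1})+\frac8n\big\{C'4^{sj}+j+\log(1/\tau)\big\}.$$
Multiply by $4^{-j}$ and sum over $j\ge1$, using
$$g^2\le4\sum_j4^{-j}1\{|g|>2^{-j}\},\qquad\sum_j4^{-j}1\{|g|>2^{-j-1}\}\le6g^2 .$$
The remaining series converges because $s<1$. ∎
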